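# SHARP STABILITY BOUNDS FOR THE TURNPIKE PHENOMENON IN THE ROBINSON-SOLOW-SRINIVASAN MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider programs of the Robinson-Solow-Srinivasan model which are approximately optimal on subintervals of bounded length, under perturbations of the utility, the discount weights and the technology. When the most efficient type of machine is unique, one explicit function of the data tells how long the subintervals and how small the errors must be for these programs to follow the turnpike with a given accuracy. Each of these bounds is either independent of the accuracy or optimal up to constant factors. For pairwise distinct types of machines, several of which may be most efficient, we give a necessary and sufficient condition for the stability of the turnpike.

**AMS (MOS) Subject Classification.** 49J99, 49K40, 91B62.

## 1. INTRODUCTION

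A turnpike theorem says that optimal programs over a long horizon stay close to a stationary state except near the two endpoints [8]. For the model of Robinson, Solow and Srinivasan (RSS), the long-run behavior of programs was analyzed in [3, 6, 10] and finite horizons were treated in [7]. Zaslavski [11] proved that the turnpike survives small errors in the objective function and in the optimization; see also the monographs [12, 13]. That theorem does not say how small the errors must be. It also keeps the technology fixed and assumes that one type of machine is better than all the others. The present paper addresses these three points.

For $x,y\in\mathbb R^n$ we write $xy=\sum_i x_iy_i$ and $\|x\|=\sum_i|x_i|$. Inequalities between vectors are coordinatewise, $e=(1,\dots,1)$, and $e(i)$ is the $i$th unit vector.

The data of the model are vectors $a,b\in\mathbb R^n$ with positive coordinates, a depreciation rate $d\in(0,1)$ and a utility $w:[0,\infty)\to\mathbb R$. The utility is continuous, strictly increasing, concave, and differentiable on $(0,\infty)$. A *program* consists of stocks of machines $x(t)$, machines in use $y(t)$ and investments $z(t)$, all in $\mathbb R^n_+$, such that

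$$x(t+1)=(1-d)x(t)+z(t),\qquad y(t)\le x(t),\qquad az(t)+ey(t)\le 1. \tag{1.1}$$

The planner maximizes $\sum_t w(by(t))$. Put

$$c_i=\frac{b_i}{1+da_i},\qquad \hat c=\max_i c_i,\qquad S=\{i: c_i=\hat c\},$$

$$G=\{g\in\mathbb R^n_+:\ g_i=0\text{ for } i\notin S,\ \ eg+d\,ag=1\}.$$

The points of $G$ are the golden-rule stocks, and $bg=\hat c$ for $g\in G$. We denote by $\rho(v)$ the distance from $v$ to $G$. The usual assumption is

$$S=\{\sigma\}\ \text{ for some index }\sigma. \tag{1.2}$$

Under (1.2) we have $G=\{\hat x\}$, and we use the notation

$$\hat k=(1+da_\sigma)^{-1},\qquad \hat x=\hat k\,e(\sigma),\qquad \xi=1-d-1/a_\sigma .$$

An infinite program is *good* if the partial sums of $\sum_t(w(by(t))-w(\hat c))$ are bounded below. Under (1.2), all good programs converge to $\hat x$ if $\xi\ne-1$ or if $w$ is strictly concave [10]. Khan and Piazza [6] characterized this convergence by a non-interiority condition on $w$. The main results of [11] (Theorems 2.1, 2.2 and 6.2–6.5 there) can be summarized as follows.

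**Theorem 1.1** ([11]). *Assume (1.2) and that all good programs converge to $\hat x$. Let $M>\max_i(a_id)^{-1}$, $\Gamma\in(0,1)$ and $\epsilon>0$. There are $L$, $\gamma>0$ and $\lambda>1$ with the following property. Consider the objective $\sum_t\alpha_tw_t(y(t))$, where $|w_t(y)-w(by)|\le\gamma$ for $0\le y\le Me$, $\alpha_t\in(0,1]$, and $\alpha_i\le\lambda\alpha_j$ for $|i-j|\le L$. Let $T>2L$, $x(0)\le Me$, and impose $x(T)\ge\zeta$ with $\zeta\ge0$, $a\zeta\le\Gamma/d$. A program which is optimal up to $\gamma\alpha_\tau$ on every interval $[\tau,\tau+L]$ is within $\epsilon$ of $\hat x$ for $L\le t<T-L$. If $x(0)$ is close enough to $\hat x$, this holds for $0\le t<T-L$.*

We find the dependence of these parameters on $\epsilon$ for a larger class of perturbations (Theorem 2.1), show that it cannot be improved (Theorem 2.3), and decide when the qualitative statement holds without (1.2) (Theorem 2.4). As far as we know, none of this is in the earlier literature on the model.

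Exponential turnpike estimates are known for exact solutions of strictly dissipative problems under a bound on an auxiliary value function [1], and locally for smooth problems under nondegeneracy conditions [2, 9]. Our estimate for $\xi\ne-1$ has the same form, but it covers perturbed problems and programs that are only locally and approximately optimal. For $\xi=-1$ we show that no uniform exponential estimate holds, even if $w''<0$.

The prices and the value loss used below are those of Khan and Mitra [3], who also observed that optimal programs can be periodic. The model with one type of machine is studied in detail in [4, 5]. Our iteration over nested intervals is related to the one in [1] and to the use of Caccioppoli inequalities in regularity theory.

Section 2 states the results and Section 3 collects the common tools. Theorems 2.1 and 2.3 are proved in Sections 4 and 5. Section 6 prepares the proof of Theorem 2.4, which occupies Section 7.

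## 2. MAIN RESULTS

Fix $M>\max_i(a_id)^{-1}$ and $\Gamma$ with $\max_i da_i/(1+da_i)<\Gamma<1$. The lower bounds are harmless, since larger $M$ and $\Gamma$ admit more endpoint data. Fix $\eta_0>0$ so small that, for all $i$,

$$\begin{gathered}\eta_0<\min\{d,1-d,a_i\},\qquad \frac{1+\eta_0}{a_i-\eta_0}\le(d-\eta_0)M,\\ (1+\eta_0/a_i)\sqrt\Gamma\le1-\eta_0,\qquad (d+\eta_0)\sqrt\Gamma<d.\end{gathered}\tag{2.1}$$

Let $\eta\in[0,\eta_0]$ and $\kappa\ge0$. An *$(\eta,\kappa)$-perturbation* consists of vectors $a(t),d(t)\in\mathbb R^n$, labor forces $f(t)$, real functions $w_t$ and weights $\alpha_t>0$ such that

$$|a_i(t)-a_i|\le\eta,\qquad |d_i(t)-d|\le\eta,\qquad |f(t)-1|\le\eta,$$

$$|w_t(y)-w(by)|\le\eta+\kappa\rho(y)\quad(0\le y\le Me),\qquad |\log(\alpha_{t+1}/\alpha_t)|\le\kappa .$$

No continuity or concavity of $w_t$ is required. Programs of the perturbation are defined by (1.1) with $d_i(t)$, $a(t)$, $f(t)$ in place of $d$, $a$, $1$. By (2.1), a program which starts in the box $\{0\le x\le Me\}$ remains there.

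Consider a program on $[0,T]$ with $x(0)\le Me$, and a target $\zeta\in\mathbb R^n_+$ with $a\zeta\le\Gamma/d$ and $x(T)\ge\zeta$. The choice $\zeta=0$ leaves the endpoint free. A *competitor* on $[s,s']\subset[0,T]$ is a program $(\tilde x,\tilde y,\tilde z)$ of the same perturbation with $\tilde x(s)=x(s)$, and with $\tilde x(s')\ge x(s')$ if $s'<T$, or $\tilde x(T)\ge\zeta$ if $s'=T$. The program is *$(L,\gamma)$-optimal* if, for some such target,

$$\sum_{t=s}^{s'-1}\alpha_tw_t(\tilde y(t))\le\sum_{t=s}^{s'-1}\alpha_tw_t(y(t))+\gamma\alpha_s \tag{2.2}$$

for all competitors on all intervals with $0<s'-s\le L$.

A competitor can be extended to a larger interval by keeping the original $y$ and $z$ outside $[s,s']$. Hence exact solutions are $(L,0)$-optimal for every $L$, and the programs of Theorem 1.1 are $(L,\lambda\gamma)$-optimal.

Under (1.2) define, for $0\le r\le\hat k$,

$$\Phi(r)=|1+\xi|\,r+2w(\hat c)-w(\hat c+b_\sigma r)-w(\hat c-b_\sigma r).$$

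This function is convex and nonnegative, and $\Phi(0)=0$. Thus $\Phi(r)/r$ is nondecreasing and bounded. If $\Phi(\epsilon)>0$, put

$$\Theta(\epsilon)=\int_\epsilon^{\hat k}\frac{dr}{\Phi(r)}.$$

Unless otherwise indicated, constants depend only on $a,b,d,w,M,\Gamma,\eta_0$.

**Theorem 2.1.** *Assume (1.2). There is a constant $K>1/\hat k$ with the following property. Let $0<\epsilon\le1/K$, $\Phi(\epsilon)>0$ and*

$$L\ge\frac{K\epsilon}{\Phi(\epsilon)},\qquad \gamma\le\epsilon,\qquad \eta\le\frac{\Phi(\epsilon)}K,\qquad \kappa\le\frac{\Phi(\epsilon)}{K\epsilon}. \tag{2.3}$$

*Then, for every $T$, every $(L,\gamma)$-optimal program of an $(\eta,\kappa)$-perturbation satisfies*

$$\|x(t)-\hat x\|+\|y(t)-\hat x\|\le K\epsilon\quad\text{for }K\Theta(\epsilon)\le t\le T-K\Theta(\epsilon).$$

*If $\|x(0)-\hat x\|\le\epsilon$, the inequality holds for $0\le t\le T-K\Theta(\epsilon)$.*

This contains Theorem 1.1. Indeed, if $\Phi(\epsilon)=0$ for a small $\epsilon>0$, the cycle (5.1) below is a good program which does not converge. So the hypothesis of Theorem 1.1 forces $\Phi>0$ on $(0,\hat k]$.

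**Corollary 2.2.** *Assume (1.2) and consider an $(L,\gamma)$-optimal program of an $(\eta,\kappa)$-perturbation. Put $D_t=\|x(t)-\hat x\|+\|y(t)-\hat x\|$ for $0<t<T$.*

*1. If $\xi\ne-1$, there are constants $C,L_0,\kappa_0>0$ and $\theta\in(0,1)$ such that $L\ge L_0$ and $\kappa\le\kappa_0$ imply*
$$D_t\le C(\gamma+\eta+\theta^t+\theta^{T-t}).$$

*2. If $\xi=-1$ and $\Phi(r)\ge\nu r^p$ on $[0,\hat k]$, with $\nu>0$ and $p>1$, then*
$$D_t\le C\Big(\gamma+\eta^{1/p}+\Big(\kappa+\frac1{\min\{L,t,T-t\}}\Big)^{1/(p-1)}\Big),$$
*where $C$ also depends on $\nu$ and $p$. If $w''(\hat c)$ exists and is negative, one may take $p=2$.*

In the first case a fixed $L$ suffices for every accuracy, and a fixed positive amount of discounting does not displace the turnpike. The next theorem shows that the bounds in (2.3) which do depend on $\epsilon$ have the right order.

**Theorem 2.3.** *Assume (1.2). There are constants $K,\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$ and all integers $0\le t_0<T$. In each case below there are an $(\eta,\kappa)$-perturbation with the original technology and an $(L,\gamma)$-optimal program with $\|y(t_0)-\hat x\|\ge\epsilon/2$:*

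*(a) $L=T$, $\gamma=K\epsilon$, $\eta=\kappa=0$;*

*(b) $L=T$, $\eta=K\Phi(\epsilon)$, $\gamma=\kappa=0$;*

*(c) $\xi=-1$, $L$ is any natural number with $KL\Phi(\epsilon)\le\epsilon$, $\gamma=\eta=\kappa=0$;*

*(d) $\xi=-1$, $L=T$, $\kappa=K\Phi(\epsilon)/\epsilon$, $\gamma=\eta=0$.*

*Case (d) can be realized by changing only the utility, and also by using only the weights $\alpha_t=\exp(-\kappa t)$.*

Suppose that $\xi=-1$ and $w''(\hat c)<0$. By Corollary 2.2 and case (c) with $L=T$, the largest distance from the turnpike at mid-horizon, over exact solutions of the unperturbed problem, has order exactly $1/T$.

More generally, case (c) shows that for $\xi=-1$ the excluded end intervals must have length at least of order $\epsilon/\Phi(\epsilon)$. This is the order of $\Theta(\epsilon)$ when $\Phi(r)$ is comparable to $r^p$ with $p>1$. For $\xi\ne-1$ and $n\ge2$, the order $\log(1/\epsilon)$ of $\Theta(\epsilon)$ is also necessary, because inferior machines disappear only by depreciation. For other utilities a gap remains, but it is at most logarithmic, since $\Theta(\epsilon)\le(\epsilon/\Phi(\epsilon))\log(1/\epsilon)$.

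We now drop (1.2). The turnpike $G$ is called *stable* if for every $\epsilon>0$ there are $L$ and $\gamma\in(0,\eta_0]$ such that all $(L,\gamma)$-optimal programs of all $(\gamma,\gamma)$-perturbations satisfy $\rho(x(t))+\rho(y(t))\le\epsilon$ for $L\le t\le T-L$.

**Theorem 2.4.** *Assume that the pairs $(a_i,b_i)$ are distinct. The turnpike $G$ is stable if and only if one of the following conditions holds:*

*(i) $|S|=1$ and $\xi\ne-1$;*

*(ii) $|S|=1$, $\xi=-1$, and $w$ is affine on no neighborhood of $\hat c$;*

*(iii) $|S|\ge2$, and $w$ is affine on no nondegenerate interval having $\hat c$ as an endpoint.*

*If none of them holds, the turnpike property fails already for exact solutions of the unperturbed problem.*

Conditions (i) and (ii) correspond to the convergence criterion of [6]. The new case is (iii), for which we do not claim rates.

## 3. AUXILIARY RESULTS

Assumption (1.2) is not used in this section. The letter $C$ denotes constants which may change from line to line, and $O(h)$ denotes a quantity bounded by $Ch$ in absolute value. All programs lie in the box $\{0\le x\le Me\}$. On an interval $[s,s']$ we put $m=s'-s$, and $\sum$ means $\sum_{t=s}^{s'-1}$.

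Set

$$\mu=w'(\hat c)>0,\qquad q_i=a_ic_i,\qquad \Delta(c)=w(\hat c)+\mu(c-\hat c)-w(c).$$

The function $\Delta$ is convex and nonnegative, and $\Delta(\hat c)=0$. By concavity of $w$,

$$|w(c)-w(c')|\le C|c-c'|\qquad(c\ge0,\ c'\ge\hat c/2). \tag{3.1}$$

For a program of an $(\eta,\kappa)$-perturbation define

$$\ell_t=\hat c\,\big(f(t)-a(t)z(t)-ey(t)\big)+\sum_{i\notin S}(\hat c-c_i)\big(y_i(t)+a_iz_i(t)\big)+d\,q\big(x(t)-y(t)\big),$$

$$\delta_t=\Delta(by(t))+\mu\ell_t .$$

All the terms are nonnegative.

**Lemma 3.1.** *Every program satisfies*

$$w(\hat c)-w(by(t))=\delta_t+\mu q\big(x(t+1)-x(t)\big)+O(\eta), \tag{3.2}$$

$$\|x(t)-y(t)\|+\sum_{i\notin S}\big(x_i(t)+z_i(t)\big)+|1-az(t)-ey(t)|\le C(\ell_t+\eta). \tag{3.3}$$

*Proof.* Since $b_i=c_i+dq_i$, we have the identity

$$\hat c-by+d\,qx-qz=\hat c(1-az-ey)+\sum_{i\notin S}(\hat c-c_i)(y_i+a_iz_i)+d\,q(x-y).$$

At date $t$ the right side is $\ell_t+O(\eta)$, and $qz(t)-d\,qx(t)=q(x(t+1)-x(t))+O(\eta)$. Together with $w(\hat c)-w(c)=\Delta(c)+\mu(\hat c-c)$, this gives (3.2). Inequality (3.3) follows because all the coefficients in $\ell_t$ are positive. □

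Put $\nu_0=\frac12\min_i(1+da_i)^{-1}$, so that $2\nu_0\le eg\le1$ for $g\in G$.

**Lemma 3.2.** *There is a constant $r_*>0$ with the following property. Let $g,g',v,v'\in\mathbb R^n_+$ satisfy*

$$g'\ge(1-d)g,\qquad a\big(g'-(1-d)g\big)+eg\le1,\qquad eg\ge\nu_0,$$

$$h:=\|v-g\|+\|v'-g'\|+\eta\le3r_*.$$

*Then, at any date, one step of the perturbed technology leads from any stock $\ge v$ to a stock $\ge v'$, using machines $y$ with $\|y-g\|\le Ch$.*

*Proof.* Put $\bar z=g'-(1-d)g$ and $z_i=\max\{0,\,v_i'-(1-d_i(t))v_i\}$. The investment $z$ produces a stock $\ge v'$. Since $\bar z\ge0$ and $\|g\|\le1$, we have $\|z-\bar z\|\le h$. Hence $a(t)z\le a\bar z+C_1h$ for a constant $C_1$.

Let $C_2=(C_1+1)/\nu_0$, take $r_*\le1/(3C_2)$, and put $y_i=(1-C_2h)\min\{v_i,g_i\}$. Then $0\le y\le v$, $\|y-g\|\le(1+C_2)h$, and

$$a(t)z+ey\le a\bar z+eg+C_1h-C_2\nu_0h\le1-h\le f(t).\qquad\square$$

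The pair $g'=g\in G$ satisfies the assumptions on $g,g'$. We decrease $r_*$ so that $r_*\le\nu_0$, and so that $av\le\Gamma/d$ whenever $\rho(v)\le r_*$.

In the rest of this section the program is $(L,\gamma)$-optimal.

**Lemma 3.3.** *Let $m\le L$ and $\kappa m\le1$, and put $\bar\alpha_t=\alpha_t/\alpha_s$. For every competitor on $[s,s']$,*

$$\sum\bar\alpha_t[w(\hat c)-w(by(t))]\le\sum\bar\alpha_t[w(\hat c)-w(b\tilde y(t))]+\gamma+6\eta m+3\kappa\sum[\rho(y(t))+\rho(\tilde y(t))]. \tag{3.4}$$

*Moreover, for every $g\in G$,*

$$\begin{aligned}\sum\delta_t\le C\Big(&\|x(s)-g\|+\|x(s')-g\|+\gamma+\eta m+\sum\|\tilde y(t)-g\|\\&+\kappa\sum\big[\|x(t)-g\|+\|y(t)-g\|\big]\Big).\end{aligned}\tag{3.5}$$

*Proof.* On the interval we have $1/3\le\bar\alpha_t\le3$ and $|\bar\alpha_t-\bar\alpha_{t-1}|\le6\kappa$. So (3.4) follows from (2.2) and the bound on $w_t$. By (3.2), its left side equals

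$$\sum\bar\alpha_t\delta_t+\mu\sum\bar\alpha_tq(x(t+1)-x(t))+O(\eta m).$$

Summation by parts shows that the second sum equals

$$\bar\alpha_{s'-1}q(x(s')-g)-q(x(s)-g)-\sum_{t=s+1}^{s'-1}(\bar\alpha_t-\bar\alpha_{t-1})\,q(x(t)-g).$$

Finally, $|w(\hat c)-w(b\tilde y)|\le C\|\tilde y-g\|$ by (3.1), and $\rho(\cdot)\le\|\cdot-g\|$. This gives (3.5). □

**Lemma 3.4.** *Let $m\le L$, $\eta\le r_*$ and $\max\{\gamma,\eta m,\kappa m\}\le1$. If $s'=T$ or $\rho(x(s'))\le r_*$, then $\sum\delta_t\le C$.*

*Proof.* Let $v\ge0$ satisfy $av\le\Gamma/d$. By (2.1), the choice $y=0$, $z=dv/\sqrt\Gamma$ is feasible at every date. After $N_0$ such steps any stock becomes at least

$$\frac{d}{\sqrt\Gamma}\cdot\frac{1-(1-d-\eta_0)^{N_0}}{d+\eta_0}\,v .$$

By (2.1), this is $\ge v$ for a suitable constant $N_0$.

If $m\le2N_0$, the assertion follows because $\delta_t$ is bounded. Otherwise fix $g\in G$ and build a competitor in three stages. During the first $N_0$ steps it acquires a stock $\ge g$. It then maintains a stock $\ge g$ by Lemma 3.2, with $h=\eta$. During the last $N_0$ steps it acquires a stock $\ge\zeta$ if $s'=T$, and $\ge x(s')$ otherwise. For this competitor $\sum\|\tilde y(t)-g\|\le2N_0+C\eta m$, and (3.5) applies. □

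**Lemma 3.5.** *Let $r\le r_*$ and let $N$ be a natural number. Suppose that, whenever $s'\ge N$ and either $s'=T$ or $\rho(x(s'))\le r_*$, there is $t\in[s'-N,s')$ with $\rho(x(t))\le r$. Then any $N$ consecutive integers in $[0,T-1]$ include a date $t$ with $\rho(x(t))\le r$.*

*Proof.* Start from $T$ and apply the assumption repeatedly. We obtain a decreasing sequence of dates with gaps at most $N$ whose last term is less than $N$. All its terms after the first satisfy $\rho(x(t))\le r$. □

## 4. PROOF OF THEOREM 2.1

Assume (1.2) and put

$$u_t=x_\sigma(t)-\hat k,\qquad E_t=\|x(t)-\hat x\|,\qquad h_t=\ell_t+\eta,$$

$$B(s,s')=E_s+E_{s'}+\sum(\delta_t+\eta).$$

By (3.3), $a_\sigma z_\sigma(t)=1-x_\sigma(t)+O(h_t)$. Since $\hat k=\xi\hat k+1/a_\sigma$ and $\hat c=b_\sigma\hat k$, inequality (3.3) gives

$$u_{t+1}=\xi u_t+O(h_t),\qquad by(t)=\hat c+b_\sigma u_t+O(h_t), \tag{4.1}$$

$$E_t\le|u_t|+Ch_t,\qquad\|y(t)-\hat x\|\le E_t+Ch_t. \tag{4.2}$$

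**Lemma 4.1.** *For every program and every $r\in(0,\hat k]$,*

$$E_t+\|y(t)-\hat x\|\le CB(s,s')\qquad(s\le t<s'), \tag{4.3}$$

$$\Phi(r)\cdot\#\{t\in[s,s'):E_t\ge2r\}\le CB(s,s'). \tag{4.4}$$

*Proof.* Write $B=B(s,s')$ and note that $\sum h_t\le CB$. Iterate the first relation in (4.1) forward from $s$ if $|\xi|\le1$, and backward from $s'$ if $|\xi|>1$. This gives $|u_t|\le CB$, and (4.3) follows from (4.2).

Suppose that $\xi\ne-1$. Since $\xi<1$, we have $|\xi|\ne1$. Summing the relations $|u_{t+1}|=|\xi||u_t|+O(h_t)$ gives

$$\big|1-|\xi|\big|\sum|u_t|\le|u_s|+|u_{s'}|+C\sum h_t .$$

Thus $\sum E_t\le CB$. As $\Phi(r)\le Cr$, (4.4) follows.

Suppose that $\xi=-1$, and let $s\le t\le s'-2$ with $E_t\ge2r$. Then $|u_t|\ge2r-Ch_t$ and

$$by(t)=\hat c+b_\sigma u_t+O(h_t),\qquad by(t+1)=\hat c-b_\sigma u_t+O(h_t+h_{t+1}).$$

Hence either $r\le C(h_t+h_{t+1})$, or one of these two consumptions is at least $\hat c+b_\sigma r$ and the other is at most $\hat c-b_\sigma r$. In the second case

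$$\delta_t+\delta_{t+1}\ge\Delta(\hat c+b_\sigma r)+\Delta(\hat c-b_\sigma r)=\Phi(r).$$

In both cases $\Phi(r)\le C(\delta_t+\delta_{t+1}+\eta)$, and we sum over these $t$. If the remaining date $s'-1$ is counted in (4.4), then $\Phi(r)\le CE_{s'-1}\le CB$ by (4.3). □

**Lemma 4.2.** *There is a constant $\nu_1\in(0,1]$ such that, for an $(L,\gamma)$-optimal program, the conditions $m\le L$, $\kappa m\le\nu_1$ and $\max\{E_s,E_{s'},\eta\}\le r_*$ imply*

$$B(s,s')\le C(E_s+E_{s'}+\gamma+\eta m).$$

*Proof.* Apply Lemma 3.2 with $g=g'=\hat x$ to the consecutive pairs in the list $x(s),\hat x,\dots,\hat x,x(s')$ of $m+1$ vectors. We get a competitor with

$$\sum\|\tilde y(t)-\hat x\|\le C(E_s+E_{s'}+\eta m).$$

By (3.5) and (4.3),

$$B(s,s')\le C(E_s+E_{s'}+\gamma+\eta m)+C\kappa m\,B(s,s').$$

Choose $\nu_1$ so that $C\nu_1\le1/2$. □

*Proof of Theorem 2.1.* We first choose a large constant $A\ge\Phi(\hat k)/\hat k$, and then a constant $K\ge\max\{4/r_*,\,6A/\nu_1\}$. The constants denoted by $C$ depend on neither.

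Let $r_j=2^j\epsilon$ for $j\ge0$, and let $J$ be the largest integer with $2r_J\le r_*$. Then $J\ge1$ and $r_J>r_*/4$. For $1\le j\le J$ put

$$m_j=\lceil Ar_j/\Phi(r_j)\rceil .$$

We have $m_1\ge\dots\ge m_J$ and $m_j\le2Ar_j/\Phi(r_j)\le2A\epsilon/\Phi(\epsilon)$. By (2.3), every interval of length $m\le3m_1$ satisfies

$$m\le L,\qquad\kappa m\le\nu_1,\qquad\eta m\le\epsilon\le r_*/4 .$$

Only such intervals are used below, so the smallness assumptions of Lemmas 3.4 and 4.2 hold.

Put $\tau_J=0$ and $\tau_j=m_{j+1}+\dots+m_J$ for $0\le j<J$. We prove the following property for $j=J,\dots,1$.

(P$_j$) Any $m_j$ consecutive integers in $[\tau_j,\,T-1-\tau_j]$ include a date $t$ with $E_t\le2r_j$.

Let $s'\ge m_J$, and let $s'=T$ or $E_{s'}\le r_*$. Lemma 3.4 gives $B(s'-m_J,s')\le C$. If $E_t>2r_J$ throughout $[s'-m_J,s')$, then (4.4) gives

$$Ar_*/4\le m_J\Phi(r_J)\le C .$$

This is false for large $A$. Hence Lemma 3.5 yields (P$_J$).

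Assume (P$_{j+1}$), and let $I$ be a block of $m_j$ consecutive integers in $[\tau_j,T-1-\tau_j]$. Apply (P$_{j+1}$) to the blocks of $m_{j+1}$ integers immediately before and after $I$. We find $s,s'$ with

$$I\subset[s,s'),\qquad s'-s\le3m_1,\qquad E_s,E_{s'}\le4r_j\le r_* .$$

Since $\gamma\le\epsilon$ and $\eta(s'-s)\le\epsilon$, Lemma 4.2 gives $B(s,s')\le Cr_j$. If $E_t>2r_j$ throughout $I$, then (4.4) gives $Ar_j\le m_j\Phi(r_j)\le Cr_j$. This too is false for large $A$, and (P$_j$) follows. We now fix $A$.

Let $\tau_0\le t\le T-1-\tau_0$. By (P$_1$) there are $s<t<s'$ with $s'-s\le2m_1$ and $E_s,E_{s'}\le4\epsilon$. Lemma 4.2 and (4.3) give

$$E_t+\|y(t)-\hat x\|\le C\epsilon .$$

Since $r_j/\Phi(r_j)\le2\int_{r_{j-1}}^{r_j}dr/\Phi(r)$, we have $\tau_0+1\le2\tau_0\le8A\Theta(\epsilon)$. This proves the first assertion for large $K$.

If $E_0\le\epsilon$, repeat the argument with $[0,T-1-\tau_j]$ in place of $[\tau_j,T-1-\tau_j]$. Whenever the block on the left would contain a negative integer, take $s=0$. All the estimates remain valid, and the second assertion follows. □

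*Proof of Corollary 2.2.* We apply Theorem 2.1 with an $\epsilon$ which depends on $t$. If the chosen $\epsilon$ exceeds $1/K$, the required estimate follows from the boundedness of $D_t$.

In case 1 put $\nu=|1+\xi|$. Then $\Phi(r)\ge\nu r$ and $\Theta(\epsilon)\le\nu^{-1}\log(1/\epsilon)$. Take

$$L_0=K/\nu,\qquad\kappa_0=\nu/K,\qquad\theta=\exp(-\nu/K),\qquad\epsilon=\gamma+K\eta/\nu+\theta^{\min\{t,T-t\}}.$$

In case 2 we have $\Phi(\epsilon)/\epsilon\ge\nu\epsilon^{p-1}$ and $\Theta(\epsilon)\le\epsilon^{1-p}/(\nu(p-1))$. Take for $\epsilon$ a large constant multiple of the expression in the outer parentheses.

In both cases (2.3) holds and $K\Theta(\epsilon)\le\min\{t,T-t\}$. Finally, if $\xi=-1$ and $w''(\hat c)<0$, then $\Phi(r)/r^2\to-b_\sigma^2w''(\hat c)$ as $r\to0$, so $p=2$ is admissible. □

## 5. PROOF OF THEOREM 2.3

The technology is unperturbed in this section, so (3.2) holds without an error term. We choose $K$ large and then $\epsilon_0$ small.

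**Case (a).** Take $x(t)\equiv\hat x$ and $\zeta=\hat x$. Let $y(t)=\hat x$ for $t\ne t_0$, and $y(t_0)=(\hat k-\epsilon)e(\sigma)$. By (3.2), a competitor on an interval of length $m$ earns at most $mw(\hat c)$. Our program earns at least $mw(\hat c)-\theta$, where

$$0<\theta:=w(\hat c)-w(\hat c-b_\sigma\epsilon)\le C\epsilon .$$

It is therefore $(T,K\epsilon)$-optimal.

**Case (b) for $\xi\ne-1$.** Change the utility only at $t_0$, putting

$$w_{t_0}(y)=w(by)+2\theta\min\{1,\|y-\hat x\|/\epsilon\}.$$

Here $2\theta\le K\Phi(\epsilon)$. By compactness, there is an optimal program with $x(0)=\zeta=\hat x$. It earns at least as much as the program of case (a), which now earns $Tw(\hat c)+\theta$. Its unperturbed utility is at most $Tw(\hat c)$. So the added term is at least $\theta$, and $\|y(t_0)-\hat x\|\ge\epsilon/2$.

From now on $\xi=-1$. Consider the cycle

$$x(t)=y(t)=\big(\hat k+(-1)^t\epsilon/2\big)e(\sigma),\qquad z(t)=a_\sigma^{-1}\big(1-x_\sigma(t)\big)e(\sigma), \tag{5.1}$$

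with the target $\zeta=x(T)$. For small $\epsilon$ it is a program with admissible endpoint data. It satisfies $\ell_t=0$, $\Delta(by(t))\le\Phi(\epsilon)$ and $\|y(t)-\hat x\|=\epsilon/2$. It remains to verify its optimality.

**Case (b) for $\xi=-1$, and case (d) with a change of utility.** Put $\alpha_t=1$ and

$$w_t(y)=w(by)+\min\{\Delta(by),\Phi(\epsilon)\}.$$

The added term is at most $\Phi(\epsilon)$. By convexity of $\Delta$, it is also at most

$$\frac{\Phi(\epsilon)}{b_\sigma\epsilon}|by-\hat c|\le C\frac{\Phi(\epsilon)}\epsilon\|y-\hat x\|.$$

So this one perturbation is admissible in both cases. By (3.2), every program satisfies

$$w(\hat c)-w_t(y(t))=\max\{0,\Delta(by(t))-\Phi(\epsilon)\}+\mu\ell_t+\mu q(x(t+1)-x(t)).$$

The first two terms are nonnegative and vanish along the cycle. Summing over an interval shows that the cycle is $(T,0)$-optimal.

**Case (c), and case (d) with discounting.** Let $\alpha_t=\beta^t$, where $\beta=1$ in (c) and $\beta=\exp(-\kappa)$ in (d). Since $w$ is differentiable and $\xi=-1$, we have $\Phi(\epsilon)/\epsilon\to0$ as $\epsilon\to0$. So $\beta$ is as close to $1$ as we wish when $\epsilon_0$ is small.

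Define $c_i^\beta$, $q^\beta$, $\ell_t^\beta$ by the formulas for $c_i$, $q$, $\ell_t$, replacing $d$ by $d+\beta^{-1}-1$ and $\hat c$ by $c_\sigma^\beta$. The computation in Lemma 3.1 gives, for every program,

$$by(t)=c_\sigma^\beta-\ell_t^\beta+\beta^{-1}q^\beta x(t)-q^\beta x(t+1).$$

The coefficients of $\ell_t^\beta$ tend to the positive coefficients of $\ell_t$ as $\beta\to1$. Thus $\ell_t^\beta\ge\ell_t/2$ for $\beta$ near $1$, while $\ell_t^\beta=0$ along the cycle. Multiplying by $\beta^t$ and telescoping, we find that every competitor satisfies

$$\sum\beta^t\big(b\tilde y(t)-by(t)\big)\le-\tfrac12\sum\beta^t\tilde\ell_t. \tag{5.2}$$

Since $\tilde x(s)=x(s)$, relations (4.1) give $|b\tilde y(t)-by(t)|\le C\sum_{j=s}^t\tilde\ell_j$. Convexity of $\Delta$ gives

$$|\Delta'(\hat c\pm b_\sigma\epsilon/2)|\le\frac{2\Phi(\epsilon)}{b_\sigma\epsilon},$$

and therefore

$$\Delta(by(t))-\Delta(b\tilde y(t))\le C\frac{\Phi(\epsilon)}\epsilon\sum_{j=s}^t\tilde\ell_j. \tag{5.3}$$

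We combine (5.2) and (5.3) using $w(\tilde c)-w(c)=\mu(\tilde c-c)+\Delta(c)-\Delta(\tilde c)$. The result is

$$\sum\beta^t[w(b\tilde y(t))-w(by(t))]\le\Big(C\frac{\Phi(\epsilon)}\epsilon\sum_{j=0}^{m-1}\beta^j-\frac\mu2\Big)\sum\beta^t\tilde\ell_t .$$

If $\Phi(\epsilon)=0$, the right side is nonpositive. Otherwise, the sum of the $\beta^j$ is at most $L$ in case (c) and at most $2/\kappa$ in case (d). In both cases the factor in parentheses is at most $2C/K-\mu/2$, which is negative for large $K$. So the cycle is $(L,0)$-optimal, and the theorem is proved. □

## 6. AUXILIARY RESULTS FOR THEOREM 2.4

We no longer assume (1.2). Note that $bv=\hat c(ev+d\,av)$ and $qv=\hat c\,av$ for vectors $v$ supported on $S$.

**Lemma 6.1.** *Suppose that $\Delta(c)>0$ for all $c\ne\hat c$. For each $r>0$ there is $\theta(r)>0$ such that $\delta_t+\eta\le\theta(r)$ implies $\rho(x(t))+\rho(y(t))\le r$.*

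*Proof.* Let $v$ be obtained from $y(t)$ by setting the coordinates outside $S$ to zero. By (3.3), $\|x(t)-v\|+\|y(t)-v\|\le C(\ell_t+\eta)$. If $v\ne0$, then $\hat cv/(bv)\in G$, and so $\rho(v)\le|bv-\hat c|/\min_ib_i$. By continuity this also holds for $v=0$. Hence

$$\rho(x(t))+\rho(y(t))\le C\big(\ell_t+\eta+|by(t)-\hat c|\big).$$

The right side tends to zero with $\delta_t+\eta$, because $\Delta$ is convex and vanishes only at $\hat c$. □

The next lemma says that a slow passage between two golden-rule stocks has almost no value loss.

**Lemma 6.2.** *There are an integer $m_*$ and numbers $\omega_m\to0$, depending only on the fixed data, with the following property. Let $m\ge m_*$, $\max\{r,\eta\}\le r_*$, and let $v,v'\in\mathbb R^n_+$ satisfy $\rho(v),\rho(v')\le r$. On any interval of length $m$ there is a program of the perturbation which starts at $v$, ends at a stock $\ge v'$, and satisfies*

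$$\sum[w(\hat c)-w(b\tilde y(t))]\le\mu q(v'-v)+C(r+\eta m)+\omega_m .$$

*Proof.* Choose $p,p'\in G$ within $r$ of $v,v'$ respectively, and put

$$\lambda=\Big(1+\frac{a(p'-p)}m\Big)^{-1},\qquad g_j=\lambda\Big(p+\frac jm(p'-p)\Big),\quad0\le j\le m .$$

For large $m$ we have $|\lambda-1|\le C/m\le1/2$. Moreover,

$$bg_j=\lambda\hat c,\qquad eg_j\ge\nu_0,\qquad a\big(g_{j+1}-(1-d)g_j\big)+eg_j=1,$$

$$g_{j+1}-(1-d)g_j\ge\frac\lambda m\big(d(m-j)-1\big)p .$$

Apply Lemma 3.2 to the consecutive pairs in the list $v,g_1,\dots,g_{m-1},v'$. At step $j\le m-1/d$ use the reference pair $(g_j,g_{j+1})$, which is admissible by the relations above. At the remaining steps, of which there are at most $1/d$, use $(p',p')$.

At step $0$ and at these last steps we have $h\le r+C/m+\eta$, which is at most $3r_*$ for large $m$. At all other steps $h=\eta$. Therefore

$$\sum|b\tilde y(t)-\lambda\hat c|\le C(r+1/m+\eta m).$$

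By (3.1), it remains to estimate $m[w(\hat c)-w(\lambda\hat c)]$. Since $m(1-\lambda)=\lambda a(p'-p)$,

$$m[w(\hat c)-w(\lambda\hat c)]=m\Delta(\lambda\hat c)+\lambda\mu q(p'-p)=m\Delta(\lambda\hat c)+\mu q(v'-v)+O(r+1/m).$$

Finally, $\Delta'(\hat c)=0$ implies that $m\Delta(\lambda\hat c)\to0$ uniformly in $p,p'\in G$. □

## 7. PROOF OF THEOREM 2.4

Suppose first that $|S|=1$. By concavity, $\Phi>0$ on $(0,\hat k]$ exactly when (i) or (ii) holds. In that case Theorem 2.1 gives stability. Otherwise $\xi=-1$ and $\Phi(\epsilon)=0$ for a small $\epsilon>0$. Theorem 2.3(c) with $L=T$ then provides exact solutions which violate the turnpike property.

Now let $|S|\ge2$. Since $w$ is differentiable at $\hat c$, condition (iii) means that $\Delta(c)>0$ for all $c\ne\hat c$.

**Sufficiency of (iii).** Given $\epsilon>0$, we choose in turn a small $r\le r_*$, a large integer $N\ge m_*$, and a small $\gamma\le\min\{r_*,\eta_0,1/(3N)\}$. Put $L=3N$ and consider an $(L,\gamma)$-optimal program of a $(\gamma,\gamma)$-perturbation.

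Let $s'\ge N$, with $s'=T$ or $\rho(x(s'))\le r_*$. By Lemma 3.4, some $t\in[s'-N,s')$ satisfies $\delta_t+\gamma\le C/N$. For large $N$ this is at most $\theta(r)$. By Lemmas 6.1 and 3.5, any $N$ consecutive integers in $[0,T-1]$ include a date with $\rho(x(t))\le r$.

Let $L\le t_0\le T-L$. Choose such dates $s\in[t_0-2N,\,t_0-N-1]$ and $s'\in[t_0+1,\,t_0+N]$. Then $N\le m\le L$. Let $\tilde y$ come from Lemma 6.2 with $v=x(s)$ and $v'=x(s')$. Since $|\bar\alpha_t-1|\le C\gamma N$, inequality (3.4) gives

$$\sum[w(\hat c)-w(by(t))]\le\sum[w(\hat c)-w(b\tilde y(t))]+C\gamma N^2 .$$

Apply (3.2) on the left and Lemma 6.2 on the right. The terms $\mu q(x(s')-x(s))$ cancel, and we obtain

$$\delta_{t_0}+\gamma\le\sum\delta_t+\gamma\le Cr+\sup_{m\ge N}\omega_m+C\gamma N^2 .$$

The successive choices of $r$, $N$ and $\gamma$ make each of the three terms at most $\theta(\epsilon)/3$. Lemma 6.1 gives $\rho(x(t_0))+\rho(y(t_0))\le\epsilon$.

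**Necessity of (iii).** If (iii) fails, then $\Delta((1+\theta)\hat c)=0$ for all sufficiently small $\theta$ of one sign. Take distinct $i,j\in S$. Then $a_i\ne a_j$, since otherwise $b_i=b_j$ as well. Hence the map $v\mapsto(av,ev)$ is invertible on the plane spanned by $e(i)$ and $e(j)$.

Fix $g\in G$ in this plane with $g_i,g_j>0$. Define $v$ and $g'$ in the same plane by

$$av=ag,\quad ev=eg+\theta,\qquad ag'=ag-\theta,\quad eg'=eg+d\theta .$$

For small $\theta\ne0$ we have $g'\in G$, $v\ge(1-d)g$ and $g'\ge(1-d)v$. Also $bv=(1+\theta)\hat c$ and

$$a\big(v-(1-d)g\big)+eg=1,\qquad a\big(g'-(1-d)v\big)+ev=1 .$$

Given $0<t_0<T$, let $x(t)=y(t)$ equal $g$ for $t<t_0$, $v$ for $t=t_0$, and $g'$ for $t>t_0$. This is a program of the unperturbed model with $\delta_t\equiv0$. By (3.2), it is an exact solution for the target $\zeta=g'$. However,

$$\rho(x(t_0))\ge\hat c\,|\theta|/\max_kb_k>0,$$

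and this bound does not depend on $t_0$ or $T$. So the turnpike property fails, and Theorem 2.4 is proved. □
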